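# Reveal-and-Confirm: Optimal Differentially Private Sampling of Smooth Densities at Large Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reveal-or-obscure (ROO) sampler of Tasnim, Gilani, Sankar and Kosut [1] saves data in two ways. Its sampling complexity falls exponentially in the privacy budget $\epsilon$, and its data-specific variant obscures less often when no letter is rare. The first saving permits alphabets much larger than the dataset, where the second never applies. We ask whether a sampler can have both when the alphabet can be made arbitrarily fine. For $\beta$-Hölder densities on the $d$-dimensional torus that are bounded away from zero, we prove that the minimax total variation error with $n$ records is
$$\Theta\big(n^{-\beta/d}e^{-\gamma\epsilon}\big),\qquad \gamma=\min\Big\{\frac\beta d,\ \frac{2(d+\beta)}{d(d+2)}\Big\},$$
uniformly over $1\le\epsilon\le(1-\kappa)\log n$ for any fixed $\kappa>0$. Thus the full factor $e^{-\epsilon}$ in the sampling complexity survives exactly when $\beta\le2$. No sampler that chooses between revealing a random record and drawing from a bounded density attains this rate. The optimal sampler multiplies two ROO densities, and so favors places where two records nearly coincide. Such pairs run out at $\epsilon=\log n$, where the exponent changes. We determine the error beyond this point, up to logarithmic factors, for all $\epsilon=O(\log n)$.

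## I. Introduction

Synthetic records let a curator share the character of sensitive data without sharing the data. Under differential privacy (DP) [2], the simplest form of the task is to turn $n$ i.i.d. records into one output whose law is close to the population law [3].

On an alphabet of size $k$, ROO [1] outputs a uniform letter with a small probability and a random record otherwise. Its error is at most $k/(n(e^\epsilon-1))$, so a large budget accommodates far more than $n$ letters. The data-specific variant, DS-ROO, stops obscuring once every letter occurs often enough. When $k>n$, however, some letter is always missing and DS-ROO coincides with ROO.

This matters when the letters come from quantizing a continuous measurement, because then $k$ is ours to choose. Representing a $\beta$-smooth density with $k$ cells costs about $k^{-\beta/d}$. A sampler with both savings would pay nothing for obscuring until $k\approx ne^\epsilon$, and would reach error $(ne^\epsilon)^{-\beta/d}$. We determine when this is possible, and what the best error is otherwise.

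**Main Contributions.**

- We construct a sampler, reveal-and-confirm (RAC), with error $O(n^{-\beta/d}e^{-\gamma\epsilon})$ for $1\le\epsilon\le(1-\kappa)\log n$ (Theorem 1).
- We give a reweighted version for all $\epsilon=O(\log n)$ (Theorem 2).
- We prove a lower bound for all private samplers (Theorem 3). It matches Theorem 1 up to a constant and Theorem 2 up to logarithms, so the transitions at $\beta=2$ and at $\epsilon=\log n$ are intrinsic.
- We show that every sampler of reveal-or-obscure form loses a factor exponential in $\epsilon$ against Theorem 1, however its obscuring probability depends on the data (Corollary 1).

**Related Work.** Raskhodnikova *et al.* [3] introduced private sampling and found its complexity on finite alphabets for small $\epsilon$. Cheu and Nayak [4] proposed the mechanism of [1] independently, and Ghazi *et al.* [5] treated Gaussians. Private estimation of smooth densities is studied in [6]–[8]. Those guarantees bound the error of the fitted density, so they cannot be better than $n^{-\beta/(2\beta+d)}$ at any budget.

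The closest work is that of Bi *et al.* [9], on densities that are constant on the cells of a partition. They use a score identity to show that an accurate sampler must output in cells with a prescribed mean count, and they observe that privacy caps this count. For samplers required to output in empty cells, they show that coincidences turn a linear bias into a quadratic one above the birthday scale. Both ideas are used here. Their privacy theorem gives the first-order bias near the uniform law for fixed $n/k$ and $\epsilon$, and the worst-case constant as $\epsilon\to0$. To our knowledge, the dependence on a large budget has not been determined for any smoothness class.

We also borrow several devices: confining a density to a band to obtain privacy [10], multiplicative bias correction [11], hyperbolic truncation of higher-order estimators [12], and integration by parts against a prior [13].

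## II. Problem Setup

Records lie in $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with Euclidean distance $|x-y|$. Fix $\beta>0$ and $0<b<1<L$. Let $\|f\|_\beta$ be the largest of the sup norms of the derivatives of $f$ of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. Let $\mathcal F$ be the class of probability densities with $f\ge b$ and $\|f\|_\beta\le L$.

*Definition 1 (Accuracy [3]).* A sampler is $\alpha$-accurate if, for every $f\in\mathcal F$ and i.i.d. records $X_1,\dots,X_n\sim f$, the law of its output $Y$ is within total variation distance $\alpha$ of $f$.

*Definition 2 (Differential privacy [2]).* A sampler is $\epsilon$-DP if, on every dataset, replacing one record changes the probability of each event by a factor of at most $e^\epsilon$.

Let $\alpha^*(n,\epsilon)$ be the infimum of $\alpha$ over $\epsilon$-DP samplers. Throughout, $\epsilon\ge1$ and $\lambda=e^\epsilon$. Put
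$$\sigma=\min\{\beta,2\},\qquad \gamma=\min\Big\{\frac\beta d,\frac{2(d+\beta)}{d(d+2)}\Big\},\qquad \omega=\frac{\sigma}{d+2\sigma},\tag{1}$$
$$\psi(n,\lambda)=n^{-\beta/d}\,\min\{\lambda,\ n^{\omega}\lambda^{1-\omega}\}^{-\gamma}.\tag{2}$$
Constants $c,C$ may depend on $d,\beta,b,L$ and on the parameters $\kappa,A$ below. They never depend on $n$, $\epsilon$ or $f$.

As a baseline, one can run ROO on $k$ equal cubes and draw uniformly from the chosen cube. The error is at most
$$Ck^{-\min\{\beta,1\}/d}+\frac{k}{n(\lambda-1)}.\tag{3}$$
For $d=\beta=1$, the best $k$ gives order $(n\lambda)^{-1/2}$. In comparison, (2) equals $(n\lambda)^{-1}$ for $\lambda\le n$ and $n^{-4/3}\lambda^{-2/3}$ for $\lambda\ge n$.

We use two kernels. Let $S$ be the uniform density on $[-\frac12,\frac12]^d$. Let $K$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $S_t=t^{-d}S(\cdot/t)$, define $K_t$ likewise, and let $I$ be the identity for convolution. Taylor's theorem gives, for $f\in\mathcal F$,
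$$\|(I-K_t)*f\|_\infty\le Ct^\beta,\qquad \|(I-S_t)*f\|_\infty\le Ct^\sigma,\tag{4}$$
$$\|(I-S_t)*(I-K_{s})*f\|_\infty\le Ct^\sigma s^{\beta-\sigma},\qquad \|(I-S_t)*K_{s}\|_\infty\le Ct^2s^{-d-2}.\tag{5}$$
Finally, for $m,\Lambda\ge1$, the scales
$$h=(m\Lambda)^{-1/d},\qquad H=(h^2/m)^{1/(d+2)}\tag{6}$$
satisfy $h\le H\le m^{-1/d}$ and $h^\sigma H^{\beta-\sigma}=m^{-\beta/d}\Lambda^{-\gamma}$.

## III. Reveal-and-Confirm (RAC)

Suppose ROO obscures half of the time, using a pilot density $g$ close to $f$. Its mean output density $(g+f)/2$ has an error of first order in $f-g$. The product of two independent copies, divided by $g$, has mean
$$\frac1g\Big(\frac{g+f}{2}\Big)^2=f+\frac{(f-g)^2}{4g},\tag{7}$$
whose error is of second order. One can think of the first copy as proposing a point and the second as confirming it when it also has a record nearby. Each record enters only one factor, so the likelihood ratio is not squared.

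The product does not integrate to one. Algorithm 1 samples from such a weight by rejection.

**Algorithm 1:** Reveal-and-Confirm (RAC)

**Input:** Dataset $x^n$; a rule computing a weight $W:\mathbb T^d\to(0,\infty)$ from $n_0$ records; parameters $Z_0\ge1$, $\tau\in(0,\frac12]$ and $J$

**Output:** Sample $y$

1. Draw $Jn_0$ records without replacement, in random order, and split them into $J$ batches.
2. For each batch in turn, compute $W$ and $Z=\int W$. With probability $(1-\tau)\min\{1,Z/Z_0\}$, **return** $y\sim W/Z$.
3. If all batches reject, **return** a uniform point.

**Lemma 1.** *(a) Suppose that replacing one record changes $W(y)$ by a factor of at most $C_1\lambda$, and changes $\max\{Z,Z_0\}$ and the rejection probability by factors of at most $C_1$. If $n\ge2C_1^2Jn_0$, then Algorithm 1 is $\epsilon$-DP.*

*(b) If $\|\mathbb EW-f\|_1\le a\le\frac14$ and $\mathbb E[Z\mathbf 1\{Z>Z_0\}]\le a$, then its error is at most*
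$$2a+\big(1-(1-\tau)(1-2a)/Z_0\big)^J.$$

The rule may use data-independent randomness. In that case (a) is applied conditionally on it.

To build $W$, divide a batch into blocks of about $m$ records. For a kernel $G$, let
$$\widehat G(y)=\frac1m\sum_{x\in\text{block}}G(y-x),$$
which has mean $G*f(y)$. *Every occurrence of an estimator uses fresh blocks*, and primes denote independent copies. Let $\ell=\lceil\log^2m\rceil$. A quantity is *negligible* if it is $O(m^{-a})$ for every $a$, uniformly in $f$ and $y$.

Fix scales $r\le t_0$ and put $\bar f=K_{t_0}*f$. Let $p_0,p_1,\dots$ be copies of $\widehat K_{t_0}$, and let $g$ be the estimator with kernel $2K_{t_0}-S_r*K_{t_0}$. All of these are clipped to $[b/2,2L]$. We estimate $1/\bar f$ by
$$\rho=\frac1{p_0}\sum_{j=0}^{T-1}\prod_{i=1}^j\operatorname{clip}_{[-1/3,1/3]}\Big(1-\frac{p_i}{p_0}\Big)\in\Big[\frac1{4L},\frac3b\Big].\tag{8}$$
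The empirical version of (7) is
$$V_r=\frac\rho4\,(g+\widehat S_r)(g'+\widehat S_r').\tag{9}$$

**Lemma 2.** *Let $\ell^2\le mt_0^d\le\sqrt m$, and let the blocks have size $m$ or independent Poisson$(m)$ sizes. Put $\delta=(C\ell/(mt_0^d))^{T/2}$. Up to $O(\delta)$ and negligible terms, $\mathbb E\rho=1/\bar f$ and*
$$\mathbb EV_r=f-(I-S_r)*(f-\bar f)+\frac{\big(S_r*(f-\bar f)\big)^2}{4\bar f}.\tag{10}$$

Both lemmas are proved in Appendix D. Now take $h,H$ from (6) with $\Lambda=\lambda$, and let $C_0$ be a large constant. The RAC weight is
$$W=V_h\,U,\qquad U(y)=\prod_{x\in\text{block}}\Big(1+\frac{\rho'(y)D(y-x)}m\Big),\qquad D=(I-S_h)*(K_{C_0H}-K_{t_0}).\tag{11}$$

**Theorem 1.** *Fix $\kappa\in(0,1)$. For $1\le\epsilon\le(1-\kappa)\log n$, Algorithm 1 with the weight (11), implemented as in Appendix A, is $\epsilon$-DP and $Cn^{-\beta/d}e^{-\gamma\epsilon}$-accurate.*

The factor $U$ explains the transition at $\beta=2$. A revealed record is blurred at scale $h$, which causes a bias of order $h^2$ that only a signed kernel can remove. One record may multiply the density by $\lambda$, but it cannot make the density negative. The signed kernel therefore has height $O(m)$ however large $\lambda$ is, and it must spread over the coarser scale $H$.

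Theorems 1 and 3 together show that, for each $\epsilon\ge1$ and all sufficiently small $\alpha$, the optimal sampling complexity is
$$n=\Theta\Big(\alpha^{-d/\beta}\exp\Big(-\epsilon\min\Big\{1,\frac{2(d+\beta)}{\beta(d+2)}\Big\}\Big)\Big),\tag{12}$$
with constants independent of $\epsilon$.

## IV. Reweighted Reveal-and-Confirm

Two blocks contain about $m^2h^d=m/\lambda$ pairs of records at distance $h$. When $\lambda\gg m$, there is usually nothing to confirm. We then mostly reveal, and use $V_r$ at a coarser scale as the obscuring density. Set
$$q=\min\{1,(m/\lambda)^\omega\},\qquad r=hq^{-1/\sigma},\tag{13}$$
where $h,H$ come from (6) with $\Lambda=q\lambda$. The new weight is
$$W=\frac{\widehat S_h+qV_r}{1+q}\,U,\tag{14}$$
where $U\in[\frac23,\frac43]$ is a correction defined in Appendix B.

**Theorem 2.** *Fix $A\ge1$. For $1\le\epsilon\le A\log n$,*
$$\alpha^*(n,\epsilon)\le C(\log n)^C\,\psi(n,e^\epsilon).$$

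*Proof Sketch.* The quadratic term of (10) enters (14) with weight $q$, and is still too large. We expand it in products of dyadic details of $f$. The factor $U$ cancels every product whose unbiased estimator is small enough to keep $U$ in its range. The remaining products involve such fine scales that their values are small. Since $U$ is bounded above and below, it costs only a constant in the likelihood ratio. The full proof is in Appendix B.

## V. Optimality and the Need for Coincidences

Let $M_t$ be the number of records within distance $t$ of the output $Y$.

*Definition 3 (Coincidence index).* The coincidence index of a sampler is the least $\nu\ge1$ such that $\mathbb E[M_t(M_t-1)]\le\nu\,nt^d$ for all $f\in\mathcal F$ and $t\le n^{-1/d}$.

Two records counted by $M_t$ are within $2t$ of each other. Hence every sampler has $\nu\le4^dLn$.

**Theorem 3.** *For all $n\ge1$ and $\epsilon\ge1$, an $\epsilon$-DP, $\alpha$-accurate sampler with coincidence index $\nu$ satisfies*
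$$\alpha\ge c\,n^{-\beta/d}\min\{\lambda,\ \nu^\omega\lambda^{1-\omega}\}^{-\gamma}.\tag{15}$$
*In particular, $\alpha^*(n,\epsilon)\ge c\,\psi(n,e^\epsilon)$.*

*Proof Sketch.* Accuracy forces the output to have about one record very close to it, on average. Privacy then forces some outputs to have no record nearby. The average can be restored only by outputs with two or more nearby records, and $\nu$ limits these. The full proof is in Appendix C.

Call a sampler a *$B$-mixture*, for $B\ge1$, if it has the following form. With a data-dependent probability, it draws from a data-dependent density bounded by $B$. Otherwise it passes a uniformly chosen record through a fixed channel. Quantized ROO and DS-ROO have this form with $B=1$, for every $k$.

**Corollary 1.** *Every $\epsilon$-DP $B$-mixture has worst-case error at least $cB^{-\omega\gamma}n^{-\beta/d}e^{-(1-\omega)\gamma\epsilon}$.*

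*Proof.* Bound both mixing probabilities by one. The bounded density contributes at most $CB(nt^d)^2$ to $\mathbb E[M_t(M_t-1)]$. The channel output is independent of the other $n-1$ records, so it contributes at most $Cnt^d+C(nt^d)^2$. Thus $\nu\le CB$, and (15) applies. ∎

## VI. Conclusion

For smooth densities bounded below, the two savings of [1] can be combined in full when $\beta\le2$ and $\epsilon\le(1-\kappa)\log n$. They cannot when $\beta>2$ and $\epsilon\to\infty$, or when $e^\epsilon/n\to\infty$. The optimal error is given by (2), and reaching it requires favoring close pairs of records.

A logarithmic gap remains for $\epsilon>(1-\kappa)\log n$, and for $\epsilon/\log n\to\infty$ we have only the lower bound. Our samplers use knowledge of $\beta$, $b$ and $L$, and their constants are not optimized. Adaptive samplers and domains with a boundary are natural next questions.

## Appendix

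### A. Proof of Theorem 1

We may assume that $n$ is large, since otherwise the claimed bound is trivial. Let $\eta=\min\{\kappa/6,\beta/(2d)\}$. Let $m$ be a $d$th power of order $n$, fixed at the end, so that $\lambda\le m^{1-5\eta}$. Write $\psi=m^{-\beta/d}\lambda^{-\gamma}$ and set
$$t_0=m^{-(1-\eta)/d},\qquad \tau=m^{-\eta},\qquad Z_0=1+\tau.$$
Then $C_0H\le t_0$ and
$$m^{-2\beta/d}\le t_0^{2\beta}\le h^\beta\le\psi\le m^{-2\eta}.\tag{16}$$
Choose a constant $T$ such that $\delta\le m^{-2\beta/d}$ in Lemma 2. By (5) and (6), $\|D\|_\infty\le CC_0^{-d-2}m$. Choose $C_0\ge1$ so that every factor of $U$ lies in $[\frac12,\frac32]$.

The weight uses a constant number of blocks, which are prepared in two steps.

1. Each block is allotted $2m$ records and uses the first $\min\{N,2m\}$ of them, where $N$ is an independent Poisson$(m)$ variable.
2. The torus is divided into $m$ equal cubes, called cells. Each block retains only its first $k_0=\lceil\log m/\sqrt{\log\log m}\,\rceil$ records in each cell.

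Note that $e^{Ck_0}=m^{o(1)}$, while $m(eL/k_0)^{k_0}$ is negligible. So, on i.i.d. data, the cap in step 1 or the thinning in step 2 takes effect with negligible probability.

**Privacy Analysis.** Condition on the block sizes. The following bounds hold on every dataset. Since $h\le m^{-1/d}$, we have $\widehat S_h\le Ck_0\lambda$, and the integral of $\widehat S_h$ over a cell is at most $Ck_0/m$.

The kernel $D$ is the difference of two parts. The first is bounded by $Cm$, and its support meets $O(1)$ cells. The second is bounded by $Ct_0^{-d}$, and its support meets $O(mt_0^d)$ cells. Therefore
$$\frac1m\sum_x|D(y-x)|\le Ck_0,\tag{17}$$
and $U\le m^{o(1)}$. The integral $Z_i$ of $W$ over cell $i$ thus satisfies
$$0\le Z_i\le\lambda m^{-1+o(1)}\le m^{-5\eta+o(1)}.\tag{18}$$

Replacing a record changes the retained part of one block by at most two deletions and two insertions. Its effect on $W(y)$ depends on the block.

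- If the block feeds $\widehat S_h$ or $\widehat S_h'$, that estimator moves by at most $2\lambda$. Since $g,g'\ge b/2$, the weight changes by a factor of at most $C\lambda$.
- If it feeds $g$, $g'$ or $\rho$, or indexes the product $U$, the factor is at most $C$.
- If it feeds $\rho'$, one of the $p_i$ moves by $O(m^{-\eta})$. So does $\rho'$, which is a Lipschitz function of the $p_i$. By (17), $\log U$ moves by $O(k_0m^{-\eta})$.

The value $W(y)$ depends only on retained records within distance $Ct_0$ of $y$. A replacement therefore affects $O(m^\eta)$ of the $Z_i$, and by (18) it moves $Z$ by at most $\tau$. The rejection probability is at least $\tau$ and is 1-Lipschitz in $Z$. Hence it changes by a factor of at most 2, as does $\max\{Z,Z_0\}$. The hypotheses of Lemma 1(a) hold with a constant $C_1$.

**Utility Analysis.** First consider the ideal weight, with Poisson blocks and no thinning. For a Poisson process of intensity $mf$,
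$$\mathbb E\prod_x(1+\phi(x))=\exp\Big(m\int\phi f\Big).$$
By (4), $D*f=O(t_0^\beta)$. Lemma 2 now gives
$$\mathbb EU=\mathbb Ee^{\rho' (D*f)}=1+\frac{D*f}{\bar f}+O(t_0^{2\beta}),$$
$$\mathbb EV_h=f-(I-S_h)*(f-\bar f)+O(t_0^{2\beta}).$$
In particular, $\mathbb EV_h=\bar f+O(t_0^\beta)$. Multiplying the two means and using (5), (6) and (16),
$$\mathbb EW=f-(I-S_h)*(I-K_{C_0H})*f+O(t_0^{2\beta})=f+O(\psi).\tag{19}$$
The same Poisson formula gives $\mathbb EU^2\le C$, because $\|D\|_1\le C$ and $\|D\|_\infty\le Cm$. Thus both the ideal and the actual weight have second moments polynomial in $m$. They agree outside an event of negligible probability, so Cauchy–Schwarz transfers (19) to the actual weight. The same holds with thinning but without the cap.

Next we bound $Z$, with thinning but without the cap. The retained records in distinct cells are then independent. Each $Z_i$ shares the cells it depends on with $O(m^\eta)$ other $Z_j$. We can therefore split the $Z_i$ into $O(m^\eta)$ classes, each consisting of independent variables. By (18) and (19), each class sum has variance at most $m^{-5\eta+o(1)}$. Bernstein's inequality bounds the probability that it exceeds its mean by $cm^{-2\eta}$ by $\exp(-m^{\eta-o(1)})$.

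Since $\mathbb EZ\le1+\tau/2$, it follows that $\Pr\{Z>Z_0\}$ is negligible. Restoring the cap preserves this. As $Z\le m$, the quantity $\mathbb E[Z\mathbf 1\{Z>Z_0\}]$ is negligible too.

Lemma 1(b) bounds the error by $C\psi+(C\tau)^J$. By (16), a constant $J$ makes this $O(\psi)$. Finally, $n_0=O(m)$, so the condition $n\ge2C_1^2Jn_0$ can be met with $m$ of order $n$. ∎

### B. Proof of Theorem 2

By Theorem 1, we may assume that $\lambda\ge\sqrt n$ and that $n$ is large. We take $m=\lfloor n/(\log n)^C\rfloor$, so that $\sqrt m\le\lambda\le m^{A+1}$. Write $\psi=\psi(m,\lambda)=h^\sigma H^{\beta-\sigma}$. Since $\psi\ge m^{-C}$, negligible terms are $O(\psi)$. The symbol $\lessapprox$ hides a constant times a power of $\log m$.

If $q=1$, then $r=h$ and $m^2r^d=m/\lambda\ge1$. If $q<1$, then $m/\lambda=q^{2+d/\sigma}$, which gives $m^2r^d=q$. If also $\beta>2$, it gives $H^{d+2}=mr^{d+2}$. So in all cases
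$$h\le r\le m^{-1/d},\qquad qr^\sigma=h^\sigma,\qquad q\le m^2r^d,\qquad q\lambda\ge\sqrt m,\tag{20}$$
and $r\le H$ when $\beta>2$. Consequently,
$$q^{1+\beta/d}m^{-2\beta/d}\le qr^\beta\le\psi.\tag{21}$$

Use blocks of exactly $m$ records, and set
$$t_0=(\ell^2/m)^{1/d},\qquad T=\ell,\qquad\tau=\tfrac12,\qquad Z_0=\ell^4,\qquad J=\ell^5.$$
Then $\delta$ in Lemma 2 is negligible.

Except with negligible probability, a given ball of radius $O(t_0)$ holds $O(\ell^2)$ records of a block. So if $G$ is supported in such a ball and $\|G\|_\infty\le m^C$, then clipping $\widehat G$ at $\pm C\ell^2\|G\|_\infty/m$ changes its mean negligibly. We clip $\widehat S_r$, $\widehat S_r'$ and all the kernel estimators introduced below in this way.

**Construction of $U$.** Put $u=S_r*(f-\bar f)$. By (10), the first factor of (14) has mean $f(1-z)$, up to negligible terms, where
$$z=\frac{1}{(1+q)f}\Big[(I-S_h)*f+q(I-S_r)*(f-\bar f)-\frac{qu^2}{4\bar f}\Big].\tag{22}$$
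We construct an estimator $\hat z$ such that
$$|\hat z|\le\tfrac14\ \text{ on every dataset},\qquad|\mathbb E\hat z-z|\lessapprox\psi.\tag{23}$$

For $j\ge1$, let $t_j=2^{-j}t_0$ and $\Delta_j=(K_{t_j}-K_{t_{j-1}})*f$. Then $|\Delta_j|\le Ct_j^\beta$ and $f-\bar f=\sum_j\Delta_j$. We make three replacements in (22), each at cost $O(\psi)$.

1. Expand $1/f$ as $\sum_i(\bar f-f)^i/\bar f^{\,i+1}$ and keep a constant number of terms. This suffices because $|f-\bar f|\le m^{-c}$.
2. In this expansion and in $u$, replace $f-\bar f$ by the sum of its first $O(\log m)$ details $\Delta_j$.
3. If $\beta\le2$, discard the two linear terms in the bracket, which are $O(h^\beta+qr^\beta)$. If $\beta>2$, write them as $\Gamma_0+\sum_{j\ge1}\Gamma_j$, where
$$\Gamma_0=(I-S_h)*\bar f,\qquad\Gamma_j=\big[(I-S_h)+q(I-S_r)\big]*\Delta_j.$$
By (5) and (20), $|\Gamma_j|\le Ch^2t_j^{\beta-2}$ for $j\ge1$. Discard the terms with $t_j<H$.

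What remains is a sum of $N_0\lessapprox1$ monomials. Each is the product of a known coefficient in $[-1,1]$, a bounded number of factors $1/\bar f$ and $\Delta_j$, and one leading factor. The leading factor is either some $\Gamma_j$ or $q(S_r*\Delta_j)(S_r*\Delta_{j'})$.

Say that a quantity has *type* $(v,w)$ if it is bounded by $v$ and has an estimator with negligible bias that is bounded by $w$ on every dataset. Types multiply when the factors are estimated from independent blocks, since all bounds here are polynomial in $m$. Lemma 2, (5) and the clipping rule give the following types, up to logarithmic factors.

| Quantity | $v$ | $w$ | Bound on $vw^{\beta/d}$ |
|---|---|---|---|
| $1/\bar f$ | $1$ | $1$ | $1$ |
| $q$ | $q$ | $q$ | $q^{1+\beta/d}$ |
| $\Delta_j$, $S_r*\Delta_j$ | $t_j^\beta$ | $(mt_j^d)^{-1}$ | $m^{-\beta/d}$ |
| $\Gamma_j$ with $j\ge1$, $t_j\ge H$ | $h^2t_j^{\beta-2}$ | $(H/t_j)^{d+2}$ | $\psi$ |
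| $\Gamma_0$ | $h^2$ | $(H/t_0)^{d+2}$ | $\psi m^{\beta/d}$ |

The last column is also multiplicative. By (21), every monomial has $vw^{\beta/d}\lessapprox\psi$, except possibly the multiple of $\Gamma_0/\bar f$. That monomial has $w\lessapprox(q\lambda)^{-2/d}\le m^{-1/d}$.

Let $\hat z$ be the sum of the estimators of the monomials with $w\le1/(4N_0)$. This selection does not depend on $f$ or on the data, and it includes the exceptional monomial. Each omitted monomial satisfies
$$v\le(4N_0)^{\beta/d}\,vw^{\beta/d}\lessapprox\psi.$$
This proves (23). With independent copies $\hat z_1,\dots,\hat z_\ell$, define
$$U=\sum_{i=0}^{\ell}\hat z_1\cdots\hat z_i\in[\tfrac23,\tfrac43].$$

**Privacy Analysis.** We have $\widehat S_h+qV_r\ge cq$. Consider the replacement of one record.

- If it feeds $\widehat S_h$, that estimator moves by at most $1/(mh^d)=q\lambda$. So $W(y)$ changes by a factor of at most $C\lambda$, and $Z$ moves by $O(1/m)$.
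- If it feeds $\widehat S_r$ or $\widehat S_r'$, that estimator moves by at most $1/(mr^d)\le\lambda$ pointwise and by at most $2/m$ in $L^1$. So $W(y)$ changes by a factor of at most $C\lambda$. By (20), $Z$ moves by at most $Cq\ell^2/(m^2r^d)\le C\ell^2$.
- Any other record changes $W(y)$ by a bounded factor for every $y$, and hence changes $Z$ by a bounded factor.

In each case $\max\{Z,Z_0\}$ changes by a bounded factor. The rejection probability lies in $[\frac12,1]$. Since $Jn_0\lessapprox m$, Lemma 1(a) applies once the exponent in the definition of $m$ is large enough.

**Utility Analysis.** Up to negligible terms, $\mathbb EU=1/(1-\mathbb E\hat z)$. Thus (23) gives $\|\mathbb EW-f\|_\infty\lessapprox\psi$.

Next, $Z\le C+Cq\int\widehat S_r\widehat S_r'$. Given $\widehat S_r'$, the quantity $q\int\widehat S_r\widehat S_r'$ is at most
$$\sum_{x\in\text{block}}\frac qm\,(S_r*\widehat S_r')(x).$$
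By (20), this is a sum of independent terms in $[0,C\ell^2]$, with total mean at most $L$. A Chernoff bound gives $\Pr\{Z>\ell^4\}\le Ce^{-c\ell^2}$. Since $Z\le m^C$, Lemma 1(b) applies with $a\lessapprox\psi$, and its last term is at most $e^{-c\ell}$. Finally, $\psi(m,\lambda)\lessapprox\psi(n,\lambda)$. ∎

### C. Proof of Theorem 3

**The Prior.** Let $H_1,H_2\le1/8$ be reciprocals of integers. For $s=1,2$, partition the torus into cubes $B_{sj}$ of side $H_s$ with centers $z_{sj}$. Let $j_s(y)$ be the index of the cube containing $y$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For multi-indices $|\mu|\le2$, put
$$\phi_{sj\mu}(x)=\chi(v)v^\mu,\qquad v=(x-z_{sj})/H_s.$$
Let the $\theta_{sj\mu}$ be independent and uniform on $[-1,1]$, and define
$$f_\theta\propto\exp\Big(a\sum_{s,j,\mu}H_s^\beta\,\theta_{sj\mu}\,\phi_{sj\mu}\Big).$$
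The supports have bounded overlap, so the exponent has Hölder norm at most $Ca$, uniformly in $H_1,H_2$. Fix a constant $a>0$ so small that $f_\theta\in\mathcal F$ and $\frac12\le f_\theta\le2$ for all $\theta$.

Let $P_\theta$ and $Q_\theta$ be the laws of a record and of the output. Define
$$\Omega_\theta(y)=\prod_{s,\mu}\tfrac32\big(1-\theta_{s,j_s(y),\mu}^2\big),\qquad\mathbb E^*[F]=\mathbb E[\Omega_\theta(Y)F],$$
where the expectation is over $\theta$, the data and the output. We have $0\le\Omega_\theta\le C$, and $\Omega_\theta(y)$ has mean one for each $y$. Replacing $Q_\theta$ by $P_\theta$ therefore gives
$$\mathbb E^*[1]\ge\tfrac12-C\alpha.\tag{24}$$

**Lemma 3.** *For every $\alpha$-accurate sampler, $s\in\{1,2\}$ and $0<t\le H_s$,*
$$\mathbb E^*[1-M_t]\le C\,\frac{nH_s^{d+2}+\alpha H_s^{2-\beta}}{t^2}.$$

*Proof.* Fix $j,\mu$. Write $\phi=\phi_{sj\mu}$, $B=B_{sj}$, $\bar\phi=\int\phi\,dP_\theta$ and $\partial=\partial/\partial\theta_{sj\mu}$. Since $\partial\log f_\theta=aH_s^\beta(\phi-\bar\phi)$, every fixed bounded function $F$ satisfies
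$$\partial\int F\,d(Q_\theta-P_\theta)=aH_s^\beta\Big(\mathbb E_\theta\Big[F(Y)\sum_i\big(\phi(X_i)-\bar\phi\big)\Big]-\int F\,(\phi-\bar\phi)\,dP_\theta\Big).\tag{25}$$
For a bounded function $G$ not depending on $\theta$, the integral $\int_BG\,\Omega_\theta\,d(Q_\theta-P_\theta)$ vanishes at $\theta_{sj\mu}=\pm1$. Its derivative thus has mean zero under the prior.

In this derivative, the term containing $\partial\Omega_\theta$ is at most $C\|G\|_\infty|Q_\theta-P_\theta|(B)$ in absolute value. The other term is given by (25), and replacing $P_\theta$ by $Q_\theta$ in the last integral there costs at most the same amount. Hence
$$\Big|\mathbb E^*\Big[\mathbf 1_B(Y)G(Y)\Big(\sum_i\phi(X_i)-\phi(Y)-(n-1)\bar\phi\Big)\Big]\Big|\le C\|G\|_\infty H_s^{-\beta}\,\mathbb E|Q_\theta-P_\theta|(B).\tag{26}$$

For $y\in B_{sj}$, let
$$\Phi(x,y)=\chi\Big(\frac{x-z_{sj}}{H_s}\Big)\Big(1-\frac{|x-y|^2}{t^2}\Big).$$
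This equals $\sum_\mu G_\mu(y)\phi_{sj\mu}(x)$ with $|G_\mu|\le CH_s^2/t^2$. Summing (26) over $j$ and $\mu$ gives
$$\Big|\mathbb E^*\Big[\sum_i\Phi(X_i,Y)-\Phi(Y,Y)-(n-1)\int\Phi(x,Y)\,dP_\theta(x)\Big]\Big|\le\frac{C\alpha H_s^{2-\beta}}{t^2}.$$
The lemma follows because $\sum_i\Phi(X_i,Y)\le M_t$, $\Phi(y,y)=1$, and $\int|\Phi(x,y)|\,dP_\theta(x)\le CH_s^{d+2}/t^2$. ∎

**Choice of Scales.** Let $q=\min\{1,(\nu/\lambda)^\omega\}$. Let $h_*,H_*$ be the scales (6) with $m=n$ and $\Lambda=q\lambda\ge1$. We must show that $\alpha\ge c\psi_*$, where $\psi_*=h_*^\sigma H_*^{\beta-\sigma}$. For a constant $c_0\le1/8$, put
$$h=c_0h_*,\qquad r=hq^{-1/\sigma},\qquad\zeta=c_0^d+c_0^{-\beta}\alpha/\psi_*.$$
The constants $C$ below do not depend on $c_0$.

If $q<1$, then $\nu nr^d=c_0^dq$, and if also $\beta>2$, then $(c_0H_*)^{d+2}=\nu r^{d+2}$. So in all cases $h\le r$ and $nr^d\le c_0^dq$, and $r\le c_0H_*$ when $\beta>2$.

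Take $(H_1,H_2)=(h,r)$ if $\beta\le2$, and $H_1=H_2=c_0H_*$ if $\beta>2$. Round each up to the reciprocal of an integer, which at most doubles it. Lemma 3 gives
$$\mathbb E^*[1-M_h]\le C\zeta,\qquad\mathbb E^*[1-M_r]\le Cq\zeta.\tag{27}$$
For $\beta\le2$, this uses $qr^\beta=h^\beta=c_0^\beta\psi_*$. For $\beta>2$, it uses $qr^2=h^2$, $n(c_0H_*)^{d+2}=c_0^dh^2$ and $h^2(c_0H_*)^{\beta-2}=c_0^\beta\psi_*$.

**Use of Privacy.** We claim that
$$\mathbb E^*[M_h]\le C\zeta.\tag{28}$$
Fix $\theta$, an index $i$ and all other records. Let $R_x$ be the output law when $X_i=x$, so that $R_x\le\lambda R_{x'}$ for all $x,x'$.

If $q=1$, this inequality gives $\Pr\{|X_i-Y|\le h\}\le C\lambda h^d$. Summing over $i$ yields $\mathbb E^*[M_h]\le Cn\lambda h^d=Cc_0^d$.

Now let $q<1$. Definition 3 gives $\mathbb E^*[M_r(M_r-1)]\le C\nu nr^d=Cc_0^dq$. Since $\mathbf 1\{M=0\}\le(1-M)+M(M-1)$, (27) yields
$$\mathbb E^*[\mathbf 1\{M_r=0\}]\le Cq\zeta.\tag{29}$$
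Let $E_i$ be the set of points at distance more than $r$ from every record other than $X_i$. Then
$$M_h\le M_r(M_r-1)+\sum_i\mathbf 1\{Y\in E_i,\ |X_i-Y|\le h\}.\tag{30}$$
For every $y$, we have $P_\theta\{x':|x'-y|>r\}\ge\frac12$. We insert this factor, apply $R_x\le\lambda R_{x'}$, and integrate over $x$:
$$\iint_{y\in E_i,\ |x-y|\le h}\Omega_\theta(y)\,R_x(dy)\,P_\theta(dx)\le C\lambda h^d\iint_{y\in E_i,\ |x'-y|>r}\Omega_\theta(y)\,R_{x'}(dy)\,P_\theta(dx').$$
Averaged over $\theta$ and the other records, the last double integral is $\mathbb E^*[\mathbf 1\{M_r=0\}]$. Since $n\lambda h^d=c_0^d/q$, (29) and (30) give $\mathbb E^*[M_h]\le Cc_0^dq+Cc_0^d\zeta$. This proves (28).

Combining (24), (27), (28) and $\alpha\le\zeta$, we obtain
$$\tfrac12\le C\big(c_0^d+c_0^{-\beta}\alpha/\psi_*\big).$$
Choosing $c_0$ with $Cc_0^d\le\frac14$ proves (15). The bound on $\alpha^*$ follows from $\nu\le4^dLn$. ∎

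### D. Additional Proofs

*Proof of Lemma 1.* (a) For batch $j$, let $w_j=(1-\tau)W/\max\{Z,Z_0\}$ and $\pi_j=1-\int w_j$. Given the selected records, the output density is
$$\sum_{j=1}^J\pi_1\cdots\pi_{j-1}\,w_j(y)+\pi_1\cdots\pi_J.$$
A record affects at most one factor of each summand. So steps 2 and 3 have likelihood ratio at most $C_1^2\lambda$.

Running an $\epsilon_0$-DP algorithm on a fraction $p$ of the records, drawn without replacement, is $\log(1+p(e^{\epsilon_0}-1))$-DP [14]. The overall ratio is therefore at most $1+\lambda/2\le\lambda$.

(b) Let $\bar w=\mathbb E[W\min\{1,Z_0/Z\}]$, so that $\|\bar w-f\|_1\le2a$. The batches are i.i.d., and each accepts with probability
$$\frac{1-\tau}{Z_0}\int\bar w\ \ge\ \frac{(1-\tau)(1-2a)}{Z_0}.$$
Given that some batch accepts, the output density is $\bar w/\int\bar w$. This is within $4a$ of $f$ in $L^1$, and hence within $2a$ in total variation. ∎

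*Proof of Lemma 2.* Before clipping, $p_i$ and $g$ have means $\bar f$ and $2\bar f-S_r*\bar f$. By (4), both means are $f+o(1)$ uniformly, so they lie inside $[b/2,2L]$ with a constant margin. The summands and the variances are $O(1/(mt_0^d))$. By Bernstein's inequality, a deviation larger than
$$\delta_0=\big(\ell/(mt_0^d)\big)^{1/2}\le\ell^{-1/2}$$
has probability at most $2e^{-c\ell}$, which is negligible. By Cauchy–Schwarz, clipping changes the means negligibly.

Condition on a value of $p_0$ with $|p_0-\bar f|\le\delta_0$. The factors in (8) are then independent, with mean $1-\bar f/p_0$ up to a negligible error. So the conditional mean of $\rho$ is, up to a negligible error,
$$\frac{1-(1-\bar f/p_0)^T}{\bar f}=\frac1{\bar f}+O\big((C\delta_0)^T\big).$$
Other values of $p_0$ contribute negligibly, because $\rho$ is bounded.

Finally, with $u=S_r*(f-\bar f)$, each bracket in (9) has mean $2\bar f+u$ up to a negligible error. By independence, $\mathbb EV_r=\bar f+u+u^2/(4\bar f)$ up to the stated errors. This is (10). ∎
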